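\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\spn}{span}

\title{ON THE COMPLETENESS OF THE BROYDEN FAMILY ON QUADRATIC PROBLEMS:
A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strictly convex quadratic problem, Forsgren and Odland gave three
conditions on a symmetric update matrix under which a quasi-Newton
method with exact linesearch follows the conjugate gradient method.
Their main theorem says that the matrices satisfying these conditions
are exactly those of the one-parameter Broyden family. We give a
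shorter proof. Once the BFGS update has been subtracted, the conditions
confine the range of the remainder to the line spanned by the current
gradient, and the remainder is then the Broyden term. No change of
basis is made, no system of equations is solved, and the current
gradient need not be assumed nonzero.

We also give short proofs that the conditions yield search directions
parallel to those of the conjugate gradient method, and of the formula
for the scaling factor. All properties of the two methods that we use
are proved in the paper.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper concerns two classical methods for the problem
\begin{equation}\label{qp}
\min_{x\in\mathbb{R}^n}\ \tfrac12x^THx+c^Tx, \tag{QP}
\end{equation}
where $H$ is symmetric and positive definite: the \emph{conjugate
gradient method} (CG) and the \emph{quasi-Newton method} (QN). Both
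start at a point $x_0$ and take steps $x_{k+1}=x_k+\alpha_kp_k$ until
the gradient $g_k=Hx_k+c$ vanishes. CG obtains the direction $p_k$
from a recurrence. QN obtains it from a linear system whose matrix is
changed by an update $U_k$ in each iteration.

Forsgren and Odland \cite{FO15} found conditions on $U_k$ that make the
two methods produce the same iterates. They proved that the Broyden
family is \emph{complete}, in the sense that it consists of all
symmetric matrices satisfying these conditions. Our aim is to simplify
the proof. The conditions are linear in $U_k$ and the BFGS update
satisfies them, so it is enough to look at their homogeneous version.
In that version two of the three conditions merge, and the problem
becomes one-dimensional.

Section~\ref{sec:background} defines the methods and reviews earlier
proofs. Section~\ref{sec:results} contains the new proofs, with the
completeness theorem as Theorem~\ref{thm:complete}.
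Section~\ref{sec:conclusions} sums up what has been simplified.

\section{Background}\label{sec:background}

We use \emph{exact linesearch} throughout, so that
\begin{equation}\label{step}
\alpha_k=-\frac{p_k^Tg_k}{p_k^THp_k},\qquad
g_{k+1}=g_k+\alpha_kHp_k,\qquad p_k^Tg_{k+1}=0.
\end{equation}
We write $p\parallel p'$ if $p=\delta p'$ for some $\delta\ne0$. The
step $\alpha_kp_k$ is unchanged when $p_k$ is replaced by a parallel
vector. The range of a matrix $A$ is denoted by $\R(A)$. Recall that if
$A$ is symmetric, then $Av=0$ if and only if $v\perp\R(A)$.

\subsection{Conjugate gradient method}

The directions of CG \cite{HS52} are $p_0^{CG}=-g_0$ and
\begin{equation}\label{cg}
p_{k+1}^{CG}=-g_{k+1}+\beta_kp_k^{CG},\qquad
\beta_k=\frac{g_{k+1}^THp_k^{CG}}{(p_k^{CG})^THp_k^{CG}}.
\end{equation}
The associated \emph{Krylov subspaces} are $\K_0=\{0\}$ and
$\K_k=\spn\{g_0,Hg_0,\dots,H^{k-1}g_0\}$. The next lemma is standard
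and is taken as known in \cite{FO15}. We give the usual induction to
keep the paper self-contained.

\begin{lemma}\label{lem:cg}
If the gradients $g_0,\dots,g_{k-1}$ of CG are nonzero, then
\begin{itemize}
\item[(a)] $\K_k=\spn\{p_0^{CG},\dots,p_{k-1}^{CG}\}$,
\item[(b)] $g_k\perp\K_k$ and $\K_{k+1}=\K_k+\spn\{g_k\}$,
\item[(c)] $Hp_k^{CG}\perp\K_k$ and $g_k^Tp_k^{CG}=-g_k^Tg_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $k=0$ is immediate. Suppose that (a)--(c) hold for $k$ and
that $g_k\ne0$, and let $d=p_k^{CG}$. Since $d\in-g_k+\K_k$, we have
$\K_{k+1}=\K_k+\spn\{d\}$, which gives (a) for $k+1$.

The vector $g_{k+1}=g_k+\alpha_kHd$ is orthogonal to $\K_k$ by (b) and
(c), and to $d$ by \eqref{step}. Moreover $\alpha_k\ne0$ by (c), and
$H\K_k\subseteq\K_{k+1}$, so
\[
\K_{k+2}=\K_{k+1}+\spn\{Hd\}=\K_{k+1}+\spn\{g_{k+1}\}.
\]
This gives (b) for $k+1$.

The vector $Hp_{k+1}^{CG}=-Hg_{k+1}+\beta_kHd$ is orthogonal to $d$ by
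the choice of $\beta_k$. It is orthogonal to $\K_k$ because
$g_{k+1}\perp H\K_k$ and $Hd\perp\K_k$. Multiplying \eqref{cg} by
$g_{k+1}^T$ gives the rest of (c).
\end{proof}

\subsection{Quasi-Newton methods}

In QN, the direction $p_k$ is a solution of
\begin{equation}\label{qn}
B_kp_k=-g_k,
\end{equation}
where $B_0=I$ and $B_k=B_{k-1}+U_k$ for a symmetric \emph{update
matrix} $U_k$. We do not require $B_k$ to be definite or nonsingular.
For a fixed iteration $k\ge1$, we abbreviate
\[
p=p_{k-1},\qquad B=B_{k-1},\qquad \sigma=p^TBp.
\]
The \emph{one-parameter Broyden family} \cite{Broyden67} consists of
the matrices
\begin{equation}\label{broyden}
U(\phi)=\frac{Hpp^TH}{p^THp}-\frac{Bpp^TB}{\sigma}+\phi\,\sigma ww^T,
\qquad w=\frac{Hp}{p^THp}-\frac{Bp}{\sigma},
\end{equation}
for $\phi\in\mathbb{R}$. The member $U(0)$ is the BFGS update.

\subsection{Background results}

That the Broyden family reproduces the iterates of CG on \eqref{qp} is
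classical; see \cite[Theorem~3.4.2]{Fletcher87}, and \cite{Nazareth79}
for BFGS. Bourhis et al.\ \cite[Theorem~3.1]{BCDMO26} give a recent
proof for the inverse update, with a recurrence for the scaling of the
directions. Necessary and sufficient conditions for parallel directions,
not restricted to the Broyden family, are given by Kolda, O'Leary and
Nazareth \cite{KON98} and by Forsgren and Odland \cite{FO18}.

We know of two derivations of completeness. In
\cite[Theorem~3.6]{FO15}, the range of $U_k$ is first confined to the
plane $\spn\{g_{k-1},g_k\}$. The update is then written with three
unknown coefficients and transformed to a basis made of multiples of
$Hp$ and $Bp$. These vectors are shown to be independent, and the
quasi-Newton condition $B_kp=Hp$ is solved for the coefficients. Ek and
Forsgren \cite[Proposition~4.1 and the discussion after it]{EF18} take
the plane as a hypothesis. They insert an expression with three
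coefficients into the criterion of \cite{FO18}, identify terms, and then
impose the quasi-Newton condition.

Two ingredients of our proof come from earlier work. Using symmetry to
intersect a Krylov subspace with the orthogonal complement of a smaller
one is the first step in \cite{FO15}. That $w$ is a multiple of $g_k$
under exact linesearch is the familiar fact behind Dixon's theorem
\cite{Dixon72}; see also \cite[equation~(3.3)]{EF18}. Our change is to
subtract $U(0)$ before taking the intersection. The intersection is then
a line, and no calculation remains after it.

\section{Results}\label{sec:results}

We work in the setting of \cite{FO15}, where QN has followed CG up to
the point $x_k$. The following is assumed in the rest of the paper.

\begin{assumption}\label{ass}
The index $k$ is at least one, $g_i\ne0$ and $p_i\parallel p_i^{CG}$
for $i\le k-1$, and $B=B_{k-1}$ is symmetric with $Bp=-g_{k-1}$.
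\end{assumption}

The gradients $g_0,\dots,g_k$ are then those of CG, and
$p_0,\dots,p_{k-1}$ span $\K_k$. The conditions of Forsgren and Odland
on the update matrix are
\begin{itemize}
\item[(i)] $\R(U_k)\subseteq\K_{k+1}$,
\item[(ii)] $U_kp_i=0$ for $i\le k-2$,
\item[(iii)] $U_kp_{k-1}=(H-B_{k-1})p_{k-1}$.
\end{itemize}
Their purpose is to preserve the two properties
\begin{equation}\label{inv}
\R(B_j-I)\subseteq\K_{j+1},\qquad B_jv=Hv\quad\text{for all }v\in\K_j,
\end{equation}
which $B_0=I$ has trivially. The second is the \emph{hereditary
condition}.

We first show that (i)--(iii) lead to the direction of CG, which is
\cite[Proposition~3.3]{FO15}.\footnote{The hereditary condition on
$B_{k-1}$ is used in the proof given there, although it is not listed in
the statement. Section~\ref{sec:remarks} shows that it cannot be
omitted.} The proof of the completeness theorem does not depend on this
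result.

\begin{proposition}\label{prop:parallel}
Let $g_k\ne0$, let \eqref{inv} hold for $j=k-1$, and let $U_k$ be
symmetric and satisfy (i)--(iii). Then \eqref{inv} holds for $j=k$, and
every $z$ with $B_kz\in\spn\{g_k\}$ is a multiple of $p_k^{CG}$. In
particular, every solution of \eqref{qn} is parallel to $p_k^{CG}$.
\end{proposition}

\begin{proof}
For $j=k$, the first part of \eqref{inv} follows from (i), and the
second from (ii) and (iii). Hence $z=B_kz-(B_k-I)z\in\K_{k+1}$, so
$z=\delta p_k^{CG}+v$ with $v\in\K_k$. Using in turn $v\perp g_k$,
$B_kv=Hv$ and $v\perp Hp_k^{CG}$, we get
\[
0=v^TB_kz=v^THz=v^THv.
\]
Thus $v=0$. If $B_kz=-g_k$, then $z\ne0$ and so $\delta\ne0$.
\end{proof}

\subsection{Update matrices defined by conditions (i)--(iii)}

By Lemma~\ref{lem:cg}(c), $\sigma=-p^Tg_{k-1}$ is nonzero. Hence
$U(\phi)$ is defined for every $\phi$, and
$\alpha_{k-1}=\sigma/p^THp\ne0$. Since $g_{k-1}=-Bp$, the linesearch
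formula \eqref{step} reads
\begin{equation}\label{gw}
g_k=\alpha_{k-1}Hp-Bp=\sigma w,
\qquad\text{so that}\qquad
U(\phi)=U(0)+\frac{\phi}{\sigma}\,g_kg_k^T.
\end{equation}
We can now prove the main theorem. It is \cite[Theorem~3.6]{FO15}
without the hypothesis $g_k\ne0$.

\begin{theorem}\label{thm:complete}
A symmetric matrix $U_k$ satisfies (i)--(iii) if and only if
$U_k=U(\phi_k)$ for some $\phi_k\in\mathbb{R}$.
\end{theorem}

\begin{proof}
\emph{If.} By \eqref{gw}, the vectors $Bp$, $Hp$ and $w$ are
combinations of $g_{k-1}$ and $g_k$. By Lemma~\ref{lem:cg}(b) they lie
in $\K_{k+1}$ and are orthogonal to $p_0,\dots,p_{k-2}$, so $U(\phi_k)$
satisfies (i) and (ii). It satisfies (iii) because $w^Tp=0$.

\emph{Only if.} Both $U_k$ and $U(0)$ satisfy (i)--(iii). Therefore the
symmetric matrix $D=U_k-U(0)$ has its range in $\K_{k+1}$, and $Dp_i=0$
for all $i\le k-1$. By Lemma~\ref{lem:cg}(b),
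\[
\R(D)\subseteq\K_{k+1}\cap\K_k^{\perp}=\spn\{g_k\}.
\]
Being symmetric, $D$ equals $t\,g_kg_k^T$ for some scalar $t$, and
\eqref{gw} gives $U_k=U(t\sigma)$.
\end{proof}

Note that nothing was assumed about the rank of $U_k$. By \eqref{gw},
the parameter $\phi_k$ is unique if $g_k\ne0$, and the family reduces to
the single matrix $U(0)$ if $g_k=0$.

\subsection{Relation between the scaling and the Broyden parameter}

The factor $\delta_k$ in $p_k=\delta_kp_k^{CG}$ was found in
\cite[Proposition~3.8]{FO15} by way of a second change of basis. We
obtain it by applying $B_k$ to $p_k^{CG}$ term by term. A similar
evaluation is made for a different matrix in \cite[Lemma~4.1]{AF24}.

\begin{proposition}\label{prop:scaling}
Let $g_k\ne0$, let \eqref{inv} hold for $j=k-1$, and let
$U_k=U(\phi_k)$. Then
\begin{equation}\label{action}
B_kp_k^{CG}=-\Big(1+\phi_k\frac{g_k^Tg_k}{\sigma}\Big)g_k.
\end{equation}
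If $\phi_k$ equals the \emph{degenerate value} $-\sigma/g_k^Tg_k$, then
$B_k$ is singular and \eqref{qn} has no solution. Otherwise $B_k$ is
nonsingular and
\[
p_k=\delta_kp_k^{CG},\qquad
\delta_k=\Big(1+\phi_k\frac{g_k^Tg_k}{\sigma}\Big)^{-1}.
\]
\end{proposition}

\begin{proof}
Since $\R(B-I)\subseteq\K_k$ and $g_k\perp\K_k$, we have $Bg_k=g_k$. By
\eqref{gw},
\[
B_k=\Big(B-\frac{Bpp^TB}{\sigma}\Big)+\frac{Hpp^TH}{p^THp}
+\frac{\phi_k}{\sigma}\,g_kg_k^T.
\]
The first term maps $p$ to $0$ and $g_k$ to $g_k$, so by \eqref{cg} it
maps $p_k^{CG}$ to $-g_k$. By Lemma~\ref{lem:cg}(c), the second term
maps $p_k^{CG}$ to $0$ and the third maps it to
$-(\phi_kg_k^Tg_k/\sigma)g_k$. This proves \eqref{action}. By
Theorem~\ref{thm:complete} and Proposition~\ref{prop:parallel}, all null
vectors of $B_k$ and all solutions of \eqref{qn} are multiples of
$p_k^{CG}$. The remaining claims therefore follow from \eqref{action}.
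\end{proof}

The results for one iteration combine into a statement about the whole
method.

\begin{corollary}
Let $B_0=I$. For as long as the gradient is nonzero, the symmetric
updates that satisfy (i)--(iii) and make \eqref{qn} solvable are exactly
the Broyden updates with nondegenerate parameter, provided that all
earlier updates were of this kind. Any sequence of such updates produces
the iterates of CG.
\end{corollary}

\begin{proof}
Initially $p_0=p_0^{CG}$, and \eqref{inv} holds for $j=0$. In iteration
$k$, the description of the updates follows from
Theorem~\ref{thm:complete} and Proposition~\ref{prop:scaling}.
Proposition~\ref{prop:parallel} then carries Assumption~\ref{ass} and
\eqref{inv} to the next iteration.
\end{proof}

\subsection{Remarks on the hypotheses}\label{sec:remarks}

Completeness refers to all three conditions. In particular, (i) does not
follow from the hereditary condition together with
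$p_k\parallel p_k^{CG}$, and the informal summaries of the theorem in
\cite{FO15} should be read with (i) in force. For example, let $n\ge3$,
$k=1$ and $g_1\ne0$, and take a nonzero vector $u\perp\K_2$. The update
$U_1=U(0)+uu^T$ agrees with $U(0)$ on $\K_2$, so $B_1p_0=Hp_0$ and
$B_1p_1^{CG}=-g_1$. But $U_1u=(u^Tu)u\notin\K_2$, so $U_1$ violates (i)
and is not in the Broyden family. Other updates outside the family are
studied in \cite{FO18,EF18}.

The derivation of \eqref{action} used only the first part of
\eqref{inv}. Hence the formula for $\delta_k$ holds without the
hereditary condition whenever $B_k$ is nonsingular. In
Proposition~\ref{prop:parallel}, where $B_k$ may be singular, that
condition cannot be omitted. Let $k=2$, $g_2\ne0$,
$B_1=I-g_0g_0^T/g_0^Tg_0$ and $p_1=p_1^{CG}$. Then $B_1p_1=-g_1$ and
$\R(B_1-I)\subseteq\K_2$. With $U_2=U(0)$ we get $B_2p_2^{CG}=-g_2$ and
$B_2p_0=0$. Thus $p_2^{CG}+p_0$ solves \eqref{qn} and is not parallel to
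$p_2^{CG}$.

Finally, no hypothesis is needed to make \eqref{broyden} well defined,
since $\sigma\ne0$. Only a rule for choosing $\phi_k$ can fail. The
symmetric rank-one update uses
$\phi_k=p^THp/(p^THp-\sigma)=1/(1-\alpha_{k-1})$, which is undefined
exactly when $\alpha_{k-1}=1$, as observed in
\cite[Corollary~3.9]{FO15}.

\section{Conclusions}\label{sec:conclusions}

We have proved the completeness theorem of Forsgren and Odland by
comparing an arbitrary update satisfying (i)--(iii) with the BFGS
update. For the difference of the two, condition (iii) is just the case
$i=k-1$ of condition (ii). The family has one parameter because $\K_k$
has codimension one in $\K_{k+1}$ when $g_k\ne0$.

The theorem is not new, and the earlier proofs are elementary too. What
has been removed is their computational part: the representation by
three unknown coefficients, the changes of basis, the argument for
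linear independence and the equations for the coefficients. The
hypothesis $g_k\ne0$, which the independence argument required,
disappears as well. Beyond the standard Lemma~\ref{lem:cg}, the only
identity needed is \eqref{gw}, which is the update formula for the
gradient.

\end{document}
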